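\documentclass[a4paper]{article}

\usepackage[USenglish]{babel}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsbp}{$\mathsf{DSBP}$}
\newcommand{\out}{\operatorname{out}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Doubly Logarithmic Amortized Migration for the Dual of\\ Splittable Bin Packing with Spare Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider splittable bin packing with cardinality constraint when the item sizes change over time. There are $n$ items and $m$ bins, a bin may hold parts of at most $k$ items, and the maximum load is minimized. This models processors that share $k$-port memories. We determine how much data must be moved to keep the packing optimal or nearly optimal. Fix $\eta>0$ and suppose that $\eta m\le n\le(1-\eta)(k-1)m$. For every fixed $k\ge2$, the best amortized migration factor is $\Theta(\log\log m)$ for an exactly optimal packing, and $\Theta(\log\log\min\{m,1/\eps\})$ for a $(1+\eps)$-approximation. We also find the tight dependence on $k$ in this range. The algorithm is online and deterministic, whereas the lower bound holds even if all changes are known in advance. The restriction on $n$ is nearly necessary: if $n\ge(k-1+\eta)m$, then for small $\eps$ and large $m$ no finite migration factor is possible.
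\end{abstract}

\section{Introduction}

Splittable bin packing with cardinality constraint originates in the design of routers \cite{CGMV}. Processors share a collection of memories, each memory has $k$ ports, and a processor can store data only in memories in which it holds a port. Two ports per memory already allow the entire memory to be used, provided that there are fewer processors than memories. This is a statement about one fixed vector of requirements. Memory is shared, however, because requirements change, and an allocation that wastes nothing has no room to absorb a change. We ask how much data has to be moved in order to keep the sharing perfect.

There are $n$ items, $m$ bins, and an integer $k\ge2$. Item $i$ has a \emph{size} $S_i\ge0$, and an item of size zero is regarded as absent. A \emph{packing} is a non-negative $n\times m$ matrix $x$ with row sums $S_i$ and at most $k$ positive entries in every column. The positive entries are the \emph{parts}, and the column sums are the \emph{loads}. The dual problem, denoted as \dsbp, asks for a packing that minimizes the maximum load. If $W$ is the total size, then this cost is at least $W/m$. A packing in which all loads equal $W/m$ is called \emph{balanced}. A balanced packing always exists if $n\le(k-1)m$.

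In the dynamic problem the input is a sequence $S^0=0,S^1,S^2,\ldots$ of size vectors. An update may insert, delete, enlarge or shrink items. After seeing $S^\tau$, an online algorithm outputs a packing $x^\tau$ of it. The algorithm has \emph{amortized migration factor} $\beta$ if, for every input,
\[
\sum_{\tau\ge1}\|x^\tau-x^{\tau-1}\|\le\beta\sum_{\tau\ge1}\|S^\tau-S^{\tau-1}\|,
\]
where $\|\cdot\|$ is the sum of the absolute values of the entries. We call the left sum the \emph{migration} and the right sum the \emph{change}. The amount of data that moves between bins is half of their difference, so counting only this amount would replace $\beta$ by $(\beta-1)/2$.

Our bounds are stated in terms of
\[
\Lambda=1+\log\max\left\{1,\frac{\log M}{\log k}\right\},\qquad M=\min\{m,1/\eps\},\qquad \eps\in[0,1],
\]
where $M=m$ if $\eps=0$. For every fixed $\eta\in(0,1/2]$ we prove the following.
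\begin{enumerate}
\item If $n\le(1-\eta)(k-1)m$, then a deterministic online algorithm keeps the maximum load at most $(1+\eps)W/m$ with amortized migration factor $O(\Lambda)$ (Theorem~\ref{upper}).
\item If $\eta m\le n\le(k-1)m$, then there is an input on which every sequence of $(1+\eps)$-approximate packings has migration $\Omega(\Lambda)$ times the change (Theorem~\ref{lower}).
\item If $n\ge(k-1+\eta)m$, $m\ge20/\eta$ and $\eps\le\eta^2/400$, then no $(1+\eps)$-approximation has a finite amortized migration factor (Theorem~\ref{dense}).
\end{enumerate}
The hidden constants depend only on $\eta$. Thus, in the common range of the first two results, perfect sharing of two-port memories costs a factor of $\Theta(\log\log m)$, and a constant factor is possible exactly when the memories have $m^{\Omega(1)}$ ports. The input of Theorem~\ref{lower} resizes items that are present. We do not settle the non-amortized factor, or the case in which $n/((k-1)m)$ tends to $1$.

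\paragraph{Literature review.}
Chung, Graham, Mao and Varghese \cite{CGMV} introduced the model for $k=2$ and proved the perfect sharing result mentioned above. They also raised the online allocation problem, for which they gave algorithms with fast updates and good, but not perfect, utilization. For general $k$, the existence of balanced packings follows from the work of Shachnai and Tamir \cite{ST}. For the primal problem of minimizing the number of bins, Epstein and van Stee \cite{EvS} proved NP-hardness for every fixed $k\ge3$, and showed that the online algorithm Next Fit has ratio $2-1/k$. Epstein, Levin and van Stee \cite{ELvS} gave an efficient polynomial time approximation scheme (EPTAS) for the primal problem, and an approximation scheme for \dsbp\ with constant $k$. For $k$ that is part of the input, \dsbp\ is the splittable case of the problem studied in \cite{JLM}, and Jaykrishnan and Levin \cite{JL} gave an EPTAS for it. Their paper is our starting point. All these schemes treat a single size vector. We know of no earlier upper or lower bound on the migration needed to keep a solution of \dsbp\ nearly optimal.

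\paragraph{Related problems.}
The migration factor was introduced by Sanders, Sivadasan and Skutella \cite{SSS} for makespan minimization. See \cite{SV} for amortized migration with departures, and \cite{EL} for maintaining optimal preemptive schedules. For fully dynamic bin packing, the amortized migration factor needed for asymptotic ratio $1+\eps$ is $\Theta(1/\eps)$ \cite{GGKW}; see also \cite{BJK}. For cardinality constrained scheduling of unsplittable jobs, Epstein et al.\ \cite{ELLMR} gave a scheme with bounded migration for constant $k$, and ruled out such a scheme for unbounded $k$.

We borrow several general ideas. Lemma~\ref{connected} refines the alias method of Walker \cite{Walker}, and Lemma~\ref{divide} uses a moving window as in \cite{ST}. The levels of our network grow doubly exponentially, as in \cite{vEB}. The lower bound adds up costs over nested time intervals, in the spirit of \cite{PD}, and it bounds distances by entropy, as is done for networks of bounded degree in \cite{AMS}.

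\paragraph{Notation.}
We write $[N]=\{1,\ldots,N\}$, and $\log$ is the logarithm to base $2$. The constant $\eta\in(0,1/2]$ is fixed throughout. The algorithm packs auxiliary things that are not input items. We call them \emph{objects}, and their packings are defined as for items.

\paragraph{Paper outline.}
Section~\ref{stable} shows that a constant number of bins can be packed so that every small perturbation is absorbed at proportional cost. Section~\ref{network} builds a sparse network that equalizes loads between many such blocks of bins. The factor $\Lambda$ arises only there. Section~\ref{blocks} keeps the items evenly divided among the blocks, and Section~\ref{convert} combines the three ingredients. Sections~\ref{lowersec} and~\ref{densesec} contain the negative results.

\section{Stable packing}\label{stable}

We first find a balanced packing in which all bins are connected through parts that are not too small. Changes can then be routed through these parts in both directions.

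\begin{lemma}\label{connected}
Let $g\ge1$ and $\nu=1/(10kg^3)$. Every set of at most $(k-1)g$ objects of total size $g$ has a balanced packing into $g$ bins, together with a spanning tree of the complete bipartite graph between the objects and the bins, such that the following holds.
\begin{enumerate}
\item For every bin, at most $k$ objects have a part in it or are adjacent to it in the tree.
\item At most $2g-1$ tree edges are designated as inner edges, and each is a part of size at least $\nu$. Every other tree edge joins a leaf object to a bin that contains all of this object.
\end{enumerate}
\end{lemma}
\begin{proof}
Temporarily add objects of size zero so that there are exactly $(k-1)g$ objects. Deal them to the bins round robin, in non-increasing order of size. The first object of a bin is its \emph{top}. Let $s_j$ be the size of the top of bin $j$, let $a_j$ be the total size of its other objects, and put $T_j=s_j+a_j$. By the sorted order, $a_j\le a_1\le T_j$ for all $j$. Hence $g=\sum_jT_j\ge s_1+ga_1$. As $s_1\ge1/k$, the number $c=1-a_1$ satisfies
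\[
c\ge\frac1{kg}=10\nu g^2\qquad\text{and}\qquad 1-T_j\le c\le1-a_j\quad\text{for all }j.
\]

Call bin $j$ \emph{light} if its deficit $1-T_j$ is at least $\nu$, and \emph{heavy} otherwise. We now number the two classes separately. The light bins have deficits $d_1,\ldots,d_p\in[\nu,c]$. The heavy bins have excesses $e_j=T_j-1>-\nu$ for $j\in[q]$, where $q\ge1$. Let $C_i=d_1+\cdots+d_i$ and $H_j=e_1+\cdots+e_j$, so that $C_0=H_0=0$ and $C_p=H_q$. Choose $\omega\in[g\nu,c]$ such that all numbers $\omega+C_i-H_j$ are at distance at least $\nu$ from both $0$ and $c$. There are at most $2g^2$ such numbers. They exclude a set of measure at most $8\nu g^2<c-g\nu$, so $\omega$ exists.

Set $i_0=0$ and $i_q=p$. For $0<j<q$, let $i_j$ be the least $i\ge i_{j-1}$ with $\omega+C_i-H_j\ge0$. The index $i=p$ qualifies, because $C_p-H_j=e_{j+1}+\cdots+e_q\ge-g\nu$. Put $f_j=\omega+C_{i_j}-H_j$. We claim that $f_j\in[\nu,c-\nu]$ for all $j$. By the choice of $\omega$, it suffices to show that $f_j\in[0,c]$. This holds for $f_0=f_q=\omega$. For $0<j<q$ we have $f_j\ge0$ by definition. If $i_j=i_{j-1}$, then $f_j=f_{j-1}-e_j<c$ by induction. Otherwise $f_j<d_{i_j}\le c$ by minimality.

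Only the tops of the heavy bins are split. The top of heavy bin $j$ places $d_i$ in light bin $i$ for $i_{j-1}<i\le i_j$. It places $f_{j-1}$ in the cyclically preceding heavy bin, and it leaves $1-a_j-f_j\ge\nu$ in its own bin. (For $q=1$ the last two parts are united.) These amounts sum to $e_j+1-a_j=s_j$. Every bin now has load $1$, and holds its own $k-1$ objects and at most one more. The parts of the split tops have size at least $\nu$ and connect all bins. Take a spanning tree of this graph, which has at most $2g$ vertices, as the inner edges. Attach every other object to its bin.
\end{proof}

In particular, the optimal cost is $W/m$ whenever $n\le(k-1)m$. In the next lemma the constants do not depend on $k$.

\begin{lemma}\label{lipschitz}
For every $G\ge1$ there is $\mu_0=\mu_0(\eta,G)\in(0,1]$ with the following property. Let $g\le G$, and let $s$ be a vector of at most $(1-\eta/2)(k-1)g$ sizes with $\|s\|\ge g/2$. Then there is a map $X$ that assigns to every $s'\ge0$ with $\|s'-s\|\le\mu_0$ a balanced packing of $s'$ into $g$ bins, such that
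\[
\|X(s')-X(s'')\|\le(2G+2)\|s'-s''\|.
\]
\end{lemma}
\begin{proof}
Let $k_0=\lceil4/\eta\rceil$ and $\mu_0=1/(20k_0^2G^3)$. Suppose first that $k\le k_0^2$. Lemma~\ref{connected}, after scaling, gives a balanced packing $x$ of $s$ whose inner edges have size at least $\mu_0$. For a vector $z$, let $Y(z)$ be the unique matrix supported on the tree that has row sums $z_i$ and all column sums equal to $\sum_iz_i/g$. It is linear in $z$. Delete a tree edge, and let one side contain the object set $I$ and a fraction $\phi$ of the bins. The entry of this edge is $\pm(\sum_{i\in I}z_i-\phi\sum_iz_i)$, so its absolute value is at most $\|z\|$. The edge of a leaf object $i$ has entry $z_i$. Therefore $X(s')=x+Y(s'-s)$ is non-negative, and it is a balanced packing. Moreover, $\|Y(z)\|\le2g\|z\|$.

Now let $k>k_0^2$ and $r=\lfloor k/k_0\rfloor$. Since $r(k_0-1)\ge k(1-2/k_0)\ge(1-\eta/2)k$, the objects can be grouped into at most $(k_0-1)g$ bundles of at most $r$ objects each. The preceding argument needs only this bound on their number, so it applies to the bundles with $k_0$ in place of $k$. Divide every part of a bundle among its members in proportion to their sizes. A bin receives at most $rk_0\le k$ parts.

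For the migration, write the sizes of the members of one bundle as $w'p'$ and $w''p''$, where $p',p''$ are probability vectors. Let $y',y''$ be the rows of the bundle in the two packings. The rows of its members differ in total by at most $\|y'-y''\|+w''\|p'-p''\|$, and
\[
w''\|p'-p''\|\le|w''-w'|+\|w'p'-w''p''\|\le2\|w'p'-w''p''\|.
\]
Summing over the bundles proves the claim.
\end{proof}

\section{Balancing network}\label{network}

A block of bins can send data to many other blocks, but it can receive data from only a few, since receiving uses ports. We isolate this difficulty in a flow problem.

A \emph{network} on the node set $[b]$ is a finite set of \emph{channels}. A channel has a fixed \emph{head} and a fixed \emph{capacity}. It also has a \emph{tail} and a \emph{value}, which the algorithm may change, and the value lies between zero and the capacity. Loops and parallel channels are allowed. We let $\out(v)$ be the total value of the channels with tail $v$ minus that of the channels with head $v$. Changing a value by $z$ takes $|z|$ units of \emph{work}. Changing the tail of a channel takes work equal to its capacity. A \emph{demand vector} is a vector $d\in[-1,1]^b$ with sum zero.

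\begin{lemma}\label{net}
Let $b\ge2$, let $t\ge4$ be a power of $2$, and let $\eps\in[0,1]$. Given online a sequence of demand vectors that starts at $0$, one can maintain a network with the following properties.
\begin{enumerate}
\item Every node is the head of at most $27t$ channels. The channels with a given head have total capacity at most $315$, and so do the channels with a given tail.
\item $|\out(v)-d_v|\le21\eps$ for every node $v$.
\item The total work is at most $4L$ times the total change of $d$, where
\[
L=O\left(1+\log\max\left\{1,\frac{\log\min\{b,1/\eps\}}{\log t}\right\}\right).
\]
\end{enumerate}
\end{lemma}

The rest of this section proves the lemma. Every node meets its demand by a whole number of equal units, called pages, and a small remainder. Since the remainders are small, one vertex of the next level can take care of many of them. That level has far fewer vertices, so each of them can afford far more pages, and its remainders are smaller still.

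\subsection{Counters and channels}

Put
\[
t_l=2(t/2)^{2^l},\qquad \sigma_l=1/t_l,\qquad N_0=b,\qquad N_{l+1}=\lceil N_l/t_l\rceil.
\]
Thus $t_0=t$ and $t_{l+1}=t_l^2/2$. Let $L\ge1$ be the least integer such that $N_L=1$ or $t\sigma_{L-1}\le\eps$. One of these holds as soon as $(t/2)^{2^{L-1}-1}\ge\min\{b,1/\eps\}$, which gives the stated bound on $L$. We have $N_l=\lceil b/(t_0\cdots t_{l-1})\rceil$ and $t_0\cdots t_{l-1}=2^lt_l/t$. Since $N_l\ge2$ for $l<L$,
\begin{equation}\label{count}
N_lt_l\le2^{1-l}bt\qquad\text{for }l<L.
\end{equation}

We build the network on auxiliary vertices, which are mapped to the nodes at the end. For $0\le l\le L$ there are $N_l$ \emph{counters} of level $l$. The counters of level $0$ are the nodes. Every counter of level $l<L$ has a parent of level $l+1$, and no such parent has more than $t_l$ children. There are three kinds of channels.

\paragraph{Links.}
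A counter $v$ of level $l<L$ is the head of a channel from its parent. Its capacity is $2\sigma_l$ and its value is $\sigma_l-r_v$. The number $r_v$ is the \emph{remainder} of $v$, and initially it is zero.

\paragraph{Pages.}
A page of level $l<L$ is a channel whose capacity and value are always $\sigma_l$. Its tail, called its \emph{owner}, is a counter of level $l$ or $l+1$. Initially every counter of level $l$ owns $3t_l$ pages of level $l$, and every counter of level $l+1$ owns $t_l$ of them. The pages with the same level and initial owner are divided into groups of $t$. The pages of a group have a new vertex, called a \emph{host}, as their head.

\paragraph{Return paths.}
For a counter $u$, let $w_1,\ldots,w_p$ be its children and the hosts of its initial pages. Let $z_i$ be the total value initially sent from $u$ to $w_i$. Put $w_{p+1}=u$, and for $i\in[p]$ add a channel from $w_i$ to $w_{i+1}$ whose capacity and value are $z_1+\cdots+z_i\le5$. These channels never change.

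\medskip
Because of the return paths, initially $\out$ is zero at every vertex. At a host it remains zero forever. For a counter $v$ of level $l$, let $3+P_v$ and $1+A_v$ be the total values of the pages that it owns of levels $l$ and $l-1$, respectively. We set $A_v=0$ on level $0$, and $P_v=r_v=0$ on level $L$. Then
\[
\out(v)=A_v+P_v+r_v-\sum_{w\text{ child of }v}r_w.
\]
We maintain the following invariants:
\begin{equation}\label{inv}
\begin{gathered}
\out(v)=d_v\ \text{ on level }0,\qquad \out(v)=0\ \text{ on levels }1,\ldots,L-1,\\
|r_v|\le\sigma_l\ \text{ and }\ |A_v|\le1\ \text{ on every level }l.
\end{gathered}
\end{equation}
They imply that $|P_v|\le3$. Let $A^l,P^l,R^l$ be the sums of $A_v,P_v,r_v$ over level $l$, and let $R^{-1}=0$. For $l<L$, summing the invariants gives $A^l+P^l+R^l-R^{l-1}=0$. The number of pages is fixed, so $P^l+A^{l+1}=0$. By induction on $l$,
\begin{equation}\label{pool}
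A^{l+1}=R^l\qquad\text{for }l<L.
\end{equation}

\subsection{Updating the network}

A change from $d$ to $d'$ is a sequence of transfers of total amount $\|d'-d\|/2$. Each transfer raises a coordinate $y$ with $d_y<d'_y$ and lowers a coordinate $z$ with $d_z>d'_z$ by the same amount. We perform it continuously. We raise the remainders of $y$ and of its ancestors below level $L$ at unit rate, and we lower those of $z$ and of its ancestors below level $L$ at unit rate. At common ancestors the two effects cancel. This preserves the equations in \eqref{inv}.

Whenever a counter $v$ of level $l$ reaches $r_v=s\sigma_l$ with $s\in\{-1,1\}$, we pause and perform a \emph{carry}. By \eqref{pool},
\[
sA^{l+1}=sR^l>-N_l\sigma_l\ge-N_{l+1}.
\]
So some counter $w$ of level $l+1$ has $sA_w>-1$. As $A_w$ is a multiple of $\sigma_l$, we get $|A_w-s\sigma_l|\le1$. Let $u$ be the parent of $v$. The carry has two steps.
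\begin{enumerate}
\item Set $r_v=0$. Pass one page of level $l$ between $v$ and $w$, so that $P_v$ changes by $s\sigma_l$ and $A_w$ changes by $-s\sigma_l$.
\item If $l+1<L$ and $u\ne w$, pass $\sigma_l/\sigma_{l+1}$ pages of level $l+1$ between $u$ and $w$, so that $P_u$ changes by $-s\sigma_l$ and $P_w$ changes by $s\sigma_l$.
\end{enumerate}
The first step preserves $\out(v)$, adds $s\sigma_l$ to $\out(u)$, and subtracts it from $\out(w)$. The second step cancels these two changes where \eqref{inv} requires it. The new numbers satisfy \eqref{inv}, and hence they prescribe a non-negative number of pages for every owner. So the pages to be passed are available. No remainder other than $r_v$ changes, so a carry never causes another carry.

The continuous part of a transfer of amount $\delta$ takes at most $2L\delta$ work. A carry at $v$ takes at most $3\sigma_l$ work, and it is preceded by at least $\sigma_l$ continuous work on the link of $v$ since the start or since the last carry at $v$. The total work is thus at most $8L$ times the amount transferred. This is the third property.

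\subsection{Placing the vertices}

If $N_L=1$, then the counter of level $L$ also has $\out=0$, because the values of $\out$ sum to zero. Otherwise $t\sigma_{L-1}\le\eps$. In this case we keep the counters of level $L$ only as bookkeeping. We omit their links and their return paths, and a page that one of them owns is realized as a loop at its head. This does not increase the work. At a counter $v$ of level $L-1$ it changes $\out(v)$ by $-r_v$. At a host of pages of level $L-1$, both the inflow from pages and the net outflow on the return path lie in $[0,t\sigma_{L-1}]$. No other remaining vertex is affected. So at every remaining vertex, $\out$ is within $\eps$ of its intended value.

By \eqref{count}, the number of vertices other than the counters of level $0$ is at most
\[
\sum_{l<L}\left(N_{l+1}+(3N_l+N_{l+1})\frac{t_l}t\right)\le5\sum_{l<L}\frac{N_lt_l}t\le20b.
\]
Distribute them evenly among the nodes, so that each node represents at most $21$ vertices. This gives the second property. A host is the head of at most $t+1$ channels and a counter of at most $3$, and in both cases their total capacity is at most $11$. The capacity leaving a vertex is at most $15$: at most $8$ on pages, $2$ on links and $5$ on a return path. Multiplying by $21$ gives the first property, and Lemma~\ref{net} is proved.

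\section{Dividing the input into phases and blocks}\label{blocks}

In this section and the next one we assume that $\rho=n/m\le(1-\eta)(k-1)$. We fix the constants
\[
g=\lceil500/\eta\rceil,\qquad \mu_0=\mu_0(\eta,2g),\qquad \mu=\mu_0/10^5.
\]

\subsection{Phases}\label{phases}

Let $b=\max\{1,\lfloor m/g\rfloor\}$ and $\theta=\mu b/(2m)\ge\mu/(4g)$. A \emph{phase} begins with a packing that is computed from scratch. Let $W_0$ be the total size at this time. Updates are handled within the phase as long as their total change is at most $\theta W_0$. The first update that brings this total to some $V>\theta W_0$ starts a new phase. The migration of that update is at most the total size before it plus the total size after it. This is at most $2(W_0+V)=O(V)$. It therefore suffices to bound the migration within one phase. We may assume that $W_0>0$, and we scale the sizes so that $W_0=m$. The change within the phase is then at most $\mu b/2$.

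If $m<2g$, then $b=1$, and Lemma~\ref{lipschitz} applied to the items handles the entire phase with a constant migration factor. From now on $m\ge2g$. We partition the bins into $b\ge2$ \emph{blocks}, where block $v$ has $g_v\in[g,2g]$ bins.

\subsection{Pieces}

Every item is cut into one or more \emph{pieces}, possibly of size zero, and every piece is assigned to a block.

\begin{lemma}\label{divide}
Given $c$ pieces and positive weights $w_1,\ldots,w_p$ with sum $1$, the pieces can be cut and distributed into $p$ sets so that set $j$ has a $w_j$ fraction of the total size and at most $w_jc+4$ pieces.
\end{lemma}
\begin{proof}
Lay the pieces on $[0,c]$ in sorted order. Each occupies a unit segment on which the density equals its size. Let $a$ be the average density, and consider any interval with average density $a$. Among its subintervals of a given length, the two extreme ones have average densities on opposite sides of $a$, by monotonicity. By continuity, some subinterval of this length has average density exactly $a$. Hence there are nested intervals $[0,c]=I_p\supseteq\cdots\supseteq I_1$ of average density $a$, where $I_j$ has length $(w_1+\cdots+w_j)c$. Set $j$ receives $I_j\setminus I_{j-1}$, where $I_0=\emptyset$. This is a union of at most two intervals of total length $w_jc$, so it overlaps at most $w_jc+4$ segments.
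\end{proof}

At the start of the phase we apply Lemma~\ref{divide} to all $n$ items with weights $g_v/m$. An update is carried out as a sequence of \emph{steps}, each of which changes the size of one piece. To enlarge an item we enlarge any of its pieces. To shrink an item we shrink its pieces one after the other.

Every block records the total change of its pieces. A step is ended as soon as the record of a block $v$ reaches $\mu$, and we then perform an \emph{exchange}. Choose a block $w\ne v$ that has not taken part in an exchange in this phase. Redistribute the pieces of $v$ and $w$ between these two blocks by Lemma~\ref{divide}, with weights proportional to $g_v$ and $g_w$. Reset both records to zero. A phase has at most $b/2$ exchanges, and each involves two blocks, so $w$ always exists.

Let $g_vZ_v$ be the total size of the pieces of block $v$. Its \emph{surplus} is $d_v=g_v(Z_v-W/m)$. The surpluses sum to zero, and at the start of the phase they are all zero.

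\begin{lemma}\label{blockinv}
At all times, block $v$ has at most $(\rho+16/g)g_v$ pieces, $|Z_v-1|\le4\mu/g$, and $|d_v|\le16\mu$. If the change within the phase is $V$, then there are at most $V/\mu$ exchanges, and the total change of $d$ is at most $66V$.
\end{lemma}
\begin{proof}
We show by induction that the bound on the number of pieces holds, and that $|Z_v-1|\le3\mu/g$ at the start and whenever the record of $v$ is reset. The latter gives $|Z_v-1|\le4\mu/g$ at all times. Both claims hold at the start. In an exchange, the partner $w$ has at most $(\rho+4/g)g_w$ pieces and satisfies $|Z_w-1|\le\mu/g$. Its weight is at least $1/3$. So after the exchange, in both blocks, the number of pieces per bin is at most
\[
\rho+\frac23\cdot\frac{16}g+\frac13\cdot\frac4g+\frac4g=\rho+\frac{16}g,
\]
and $|Z-1|\le\frac23\cdot\frac{4\mu}g+\frac13\cdot\frac\mu g=\frac{3\mu}g$.

Since $W/m$ is a weighted average of the numbers $Z_v$, we get $|d_v|\le2g\cdot8\mu/g=16\mu$. Each exchange uses up $\mu$ of recorded change. It alters two surpluses, so it changes $d$ by at most $64\mu$. Changing a piece by $\delta$ changes $d$ by at most $2\delta$.
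\end{proof}

In particular, $Z_v$ and $W/m$ lie in $[1/2,2]$, and block $v$ has at most $kg_v$ pieces.

\section{Converting the network flow into a packing}\label{convert}

Let $t$ be the power of $2$ in $[2k,4k)$. We run the algorithm of Lemma~\ref{net} with the blocks as nodes. After every step, including its exchange if there is one, we give it the demand vector $d/(16\mu)$. We multiply all capacities, values and work by $16\mu$. The capacity entering a block and the capacity leaving it are then each at most $Q=5040\mu\le1/8$, and
\begin{equation}\label{error}
|\out(v)-d_v|\le336\mu\eps\le\eps/2.
\end{equation}
The total work in a phase with change $V$ is at most $264LV$, where $L=O(\Lambda)$.

It remains to decide which items flow through a channel. We divide a channel of capacity $z$ into $\lceil8kz\rceil$ \emph{strands}, which share its capacity and its value equally. So a strand has capacity at most $1/(8k)$. Every strand is attached to a piece of its tail block, called its \emph{supplier}. For a piece $p$, let $s_p$ be its size and let $\kappa_p$ be the total capacity of the strands attached to it.

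\begin{lemma}\label{supply}
The suppliers can be maintained so that $\kappa_p\le s_p$ for every piece after every step. Apart from the initial attachments, the total capacity of the attachments in a phase with change $V$ is $O(LV)$.
\end{lemma}
\begin{proof}
A strand with tail $v$ is always attached to a piece $p$ of $v$ with $s_p-2\kappa_p\ge1/(4k)$. There is such a piece, because $v$ has at most $kg_v$ pieces and
\[
\sum_{p\text{ in }v}(s_p-2\kappa_p)\ge g_v/2-2Q\ge g_v/4.
\]
Right after the attachment we have $2\kappa_p\le s_p$.

After a step we detach the strands whose tail has changed, and the strands that were supplied from the blocks of an exchange. Next we detach all strands of any piece with $\kappa_p>s_p$. We then attach the detached strands one by one. The first kind of detachment is bounded by the work. The second is at most $2Q$ per exchange. For the third kind use the potential $\sum_p\max\{0,2\kappa_p-s_p\}$. It is zero after the initial attachments. It grows only when a step shrinks a piece, and then by at most the change. When we clear a piece with $\kappa_p>s_p$, it drops by at least $\kappa_p$. So the third kind has total capacity at most $V$.
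\end{proof}

\begin{theorem}\label{upper}
Let $k\ge2$, $\eps\in[0,1]$ and $n\le(1-\eta)(k-1)m$. There is a deterministic online algorithm that maintains a packing of maximum load at most $(1+\eps)W/m$ with amortized migration factor $O(\Lambda)$, where the constant depends only on $\eta$. For $\eps=0$ the packing is always optimal. An update takes a number of arithmetic operations that is polynomial in $m$ and $k$.
\end{theorem}
\begin{proof}
By Section~\ref{phases} it suffices to consider one phase with $m\ge2g$. Block $v$ packs two kinds of objects into its bins. Each of its pieces $p$ is an object, whose size is $s_p$ minus the values of the strands that $p$ supplies. This is non-negative by Lemma~\ref{supply}. Each strand with head $v$ is also an object. Its size is its value, and it consists of the item of its supplier. The objects of item $i$ have total size $S_i$, so packings of the objects yield a packing of the items.

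Block $v$ is the head of at most $27t+8kQ\le109k$ strands. Since $16+109k\le234(k-1)$, its number of objects is at most
\[
\rho g_v+234(k-1)g_v/g\le(1-\eta/2)(k-1)g_v.
\]
At the start of the phase, and after every exchange of $v$, we apply Lemma~\ref{lipschitz} to the vector that lists the current $s_p$ for every piece and zero for every strand. Until the next exchange of $v$ its set of objects is fixed, and their size vector is within distance $\mu+2Q\le\mu_0$ of this vector. We pack the objects by the map $X$ of the lemma. Their total size is $g_vZ_v-\out(v)=g_vW/m+d_v-\out(v)$. By \eqref{error}, every load is at most $W/m+\eps/2\le(1+\eps)W/m$.

Consider a step that changes a piece by $\delta$. Let $F$ be the total change of the channel values in this step, and let $R$ be the capacity of the strands attached in it. In the blocks that are not exchanged, the object sizes change by at most $\delta+2F+2R$ in total. Replacing the items of which the newly attached strands consist adds at most $2R$ to the migration. The migration in these blocks is therefore at most
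\[
(4g+2)(\delta+2F+2R)+2R.
\]
An exchange affects at most $4g$ bins, whose loads are at most $4$, so the migration in these bins is at most $32g$. Now sum over the steps of a phase with change $V$. The numbers $\delta$ sum to $V$, the numbers $F$ and $R$ sum to $O(LV)$, and there are at most $V/\mu$ exchanges. The migration is $O(LV)=O(\Lambda V)$.

Finally, every step completes the update of an item, empties a piece, or causes an exchange. Hence an update has polynomially many steps. By \eqref{count} we have $1/\sigma_l\le bt$ for $l<L$, so a step has polynomially many carries. The remaining constructions consist of sorting and scanning lists of polynomial length.
\end{proof}

\section{Lower bound}\label{lowersec}

The hard input transfers a little data from each of $N$ items to each of $N$ other items, in a recursive order. We measure the net movement of data on each time scale. Movement that is visible on a coarse scale uses few item--bin pairs, and these cannot connect all the transfers of a much finer scale. So new movement must appear again and again as the scale is refined.

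\subsection{The input}

Let $N$ be a power of $2$ with $2N\le\min\{n,m\}$. We use $N$ items called \emph{sources} and $N$ items called \emph{sinks}. The first update gives every source size $1$. After that there is one update for each pair of a source and a sink, which shrinks the source by $1/N$ and enlarges the sink by $1/N$. The order is recursive: to process a set $A\times B$ of pairs, halve both $A$ and $B$, and process the four resulting products one after the other. After the first update the total size is always $N$. The total change is $3N$.

The products $A\times B$ at depth $l$ of the recursion are the \emph{epochs of level $l$}. There are $2^l$ choices of $A$ and $2^l$ choices of $B$. During such an epoch every source in $A$ shrinks by $2^{-l}$, every sink in $B$ grows by $2^{-l}$, and no other size changes.

Let $q\ge0$ be an integer with $2^q\le N$ and $4^{q+1}\eps\le1$, and put $K=km/N$. Fix any sequence of packings of this input whose loads are at most $(1+\eps)N/m$. All row sums and column sums of these packings are at most $1$. For an epoch $E$, let $\Delta^E$ be the packing at its end minus the packing at its start. For $0\le l\le q$ define the matrix
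\[
D_l=\sum_{E\text{ of level }l}|\Delta^E|,
\]
where absolute values are taken entrywise, and put $D_{-1}=0$. By the triangle inequality, $D_l\ge D_{l-1}$ entrywise, and the migration is at least
\begin{equation}\label{total}
\|D_q\|=N\sum_{l=0}^qu_l,\qquad\text{where }u_l=\|D_l-D_{l-1}\|/N.
\end{equation}
The row sums and column sums of $D_l$ are at most $2\cdot4^l$. Since $D_l$ is determined by $4^l+1$ packings, it has at most $2\cdot4^lKN$ positive entries.

\subsection{A common metric for all levels}

Let $y=\sum_{l=0}^q8^{-l-1}D_l$. Its row sums and column sums are at most $1/2$. Consider the bipartite graph on the items and the bins whose edges are the pairs $e$ with $y(e)>0$. Give $e$ the length $\ell(e)=\log(1/y(e))>0$, and let $\dist$ be the resulting distance, which may be infinite. We bound $\sum_e\ell(e)D_l(e)$ from both sides.

\begin{lemma}\label{far}
For $0\le l\le q$ we have $\sum_e\ell(e)D_l(e)\ge N(3l/4-1)$.
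\end{lemma}
\begin{proof}
Fix a source $a$. Summed over all walks with $j$ edges that start at $a$, the product of the $y$-values along the walk is at most $2^{-j}$. Summing over $j\ge1$ gives $\sum_{v\ne a}2^{-\dist(a,v)}\le1$. For each of the $2^l$ sets $B$ of sinks at depth $l$, put $\pi_B(v)=\min\{l,\dist(v,B)\}$. These sets are disjoint, so $\sum_B2^{-\pi_B(a)}\le2$. By convexity,
\begin{equation}\label{kraft}
2^{-l}\sum_B\pi_B(a)\ge l-1.
\end{equation}

Let $E=A\times B$ be an epoch of level $l$. The values of $\pi_B$ at the ends of an edge $e$ differ by at most $\ell(e)$, and $\pi_B$ vanishes on $B$. Every non-zero entry of $\Delta^E$ is an edge. With $i$ ranging over items and $j$ over bins, we get
\[
\sum_e\ell(e)|\Delta^E(e)|\ge\sum_{i,j}\Delta^E_{ij}\bigl(\pi_B(j)-\pi_B(i)\bigr)
=2^{-l}\sum_{a\in A}\pi_B(a)+\sum_j\pi_B(j)\sum_i\Delta^E_{ij}.
\]
At the end of the epoch, the loads fall short of $(1+\eps)N/m$ by $\eps N$ in total. Hence the loads that decreased during the epoch did so by at most $\eps N$ in total, and the last term is at least $-l\eps N$. Summing over the $4^l$ epochs and using \eqref{kraft} gives the lower bound $N(l-1)-4^ll\eps N$. The claim follows from $4^l\eps\le1/4$.
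\end{proof}

\begin{lemma}\label{short}
For $0\le l\le q$ we have $\sum_e\ell(e)D_l(e)\le N/2+N\sum_{j=0}^l(\log K+6j+6)u_j$.
\end{lemma}
\begin{proof}
Fix $j\le l$ and put $\zeta=1/(K8^{j+1})$. Let $e$ be a pair with $z=D_j(e)-D_{j-1}(e)>0$. Since $y(e)\ge8^{-j-1}z$, and $\log w\le w$ for all $w>0$,
\[
z\ell(e)\le z\log\frac{8^{j+1}}\zeta+z\log\frac\zeta z\le z(\log K+6j+6)+\zeta.
\]
There are at most $2\cdot4^jKN$ such pairs, so the terms $\zeta$ sum to at most $2^{-j}N/4$. The numbers $z$ sum to $Nu_j$. Now sum over $j$.
\end{proof}

\begin{theorem}\label{lower}
Let $k\ge2$, $\eps\in[0,1]$ and $\eta m\le n\le(k-1)m$. There is an input on which the migration of every sequence of $(1+\eps)$-approximate packings is $\Omega(\Lambda)$ times the change, where the constant depends only on $\eta$. In particular, this bound holds for randomized and for offline algorithms.
\end{theorem}
\begin{proof}
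The migration is never smaller than the change, so we may assume that $M\ge(4/\eta)^4$. Take $N$, and then $q$, as large as possible in the construction. The optimal cost is $N/m$, so the analysis above applies. Put $h=\lceil\log K\rceil+6$. For $h\le l\le q$, Lemmas~\ref{far} and~\ref{short} give
\[
\sum_{j=0}^l7\max\{h,j\}\,u_j\ge\frac{3l}4-\frac32\ge\frac l4.
\]
Divide by $l^2$ and sum over $l=h,\ldots,q$. Since $\sum_{l\ge r}l^{-2}\le2/r$, the coefficient of each $u_j$ is at most $14$. Therefore
\[
14\sum_{j=0}^qu_j\ge\frac14\ln\frac{q+1}h,
\]
and this is trivially true if $q<h$. By \eqref{total}, the ratio of the migration to the change is at least $\frac1{168}\ln\frac{q+1}h$.

We have $N>\eta m/4$. Hence $K<4k/\eta$ and $h=O(\log k)$. By the maximality of $q$,
\[
q+1\ge\tfrac12\log M-\log(4/\eta)\ge\tfrac14\log M.
\]
So the ratio is at least $\frac1{168}\ln(\log M/\log k)-O(1)$. It is also at least $1$, and thus it is $\Omega(\Lambda)$.
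\end{proof}

\section{Inputs with many items}\label{densesec}

Above $(k-1)m$ items, tiny items can take away ports that every good packing of the other items needs.

\begin{theorem}\label{dense}
Let $k\ge2$, $m\ge20/\eta$, $n\ge(k-1+\eta)m$ and $\eps\le\eta^2/400$. No algorithm maintains a $(1+\eps)$-approximate packing with a finite amortized migration factor, even on inputs in which every size vector has a packing.
\end{theorem}
\begin{proof}
It suffices to treat $\eps=\eta^2/400$. Let $h=m-\lceil\eta m/10\rceil$, and let $S$ consist of $h$ items of size $m/h=1+\alpha$. Then $\eta/10\le\alpha\le\eta/6$, so $\eps\le\alpha^2/4$. The optimal cost for $S$ is $1$.

Consider a packing of $S$ with loads at most $1+\eps$, and call a part \emph{large} if its size is at least $\eps/k$. The other parts have total size at most $\eps m$, and the loads deviate from $1$ by at most $2\eps m$ in total. Form the graph of the large parts on the $h$ items and the $m$ bins. If its components have $a_i$ items and $c_i$ bins, then
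\[
\sum_i|a_i(1+\alpha)-c_i|\le4\eps m\le\alpha^2m.
\]
A component with $a_i\le1/(2\alpha)$ contributes at least $\alpha$ to this sum, so there are at most $\alpha m$ such components. There are at most $2\alpha m$ other components. Hence there are at least $h+m-3\alpha m$ large parts.

Obtain $S'$ from $S$ by adding $z=(k-1)m-h+\lfloor3\alpha m\rfloor+1$ items of size $\delta>0$. As $h+z\le(k-1+\eta)m\le\min\{n,km\}$, this vector is allowed and has a packing. In every packing of $S'$, the $h$ original items have at most $km-z<h+m-3\alpha m$ parts. So the update from $S$ to $S'$ removes a large part, and its migration is at least $\eps/k$. If the input alternates between $S$ and $S'$ for $r$ rounds, then the migration is at least $r\eps/k$ and the change is at most $m+2rz\delta$. The ratio is unbounded as $r\to\infty$ and $\delta\to0$.
\end{proof}

Below this threshold, Theorems~\ref{upper} and~\ref{lower} match, and together they give our main result.

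\begin{theorem}
Fix $\eta\in(0,1/2]$. For all $k\ge2$, $\eps\in[0,1]$ and $\eta m\le n\le(1-\eta)(k-1)m$, the best amortized migration factor with which a $(1+\eps)$-approximate solution of \dsbp\ can be maintained is
\[
\Theta\left(1+\log\max\left\{1,\frac{\log\min\{m,1/\eps\}}{\log k}\right\}\right).
\]
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AMS} C.~Avin, K.~Mondal, and S.~Schmid. Demand-aware network designs of bounded degree. In \emph{Proc.\ DISC}, 2017.

\bibitem{BJK} S.~Berndt, K.~Jansen, and K.-M. Klein. Fully dynamic bin packing revisited. arXiv:1411.0960, 2014.

\bibitem{CGMV} F.~Chung, R.~Graham, J.~Mao, and G.~Varghese. Parallelism versus memory allocation in pipelined router forwarding engines. \emph{Theory of Computing Systems}, 39(6):829--849, 2006.

\bibitem{vEB} P.~van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. \emph{Information Processing Letters}, 6, 1977.

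\bibitem{ELLMR} L.~Epstein, A.~Lassota, A.~Levin, M.~Maack, and L.~Rohwedder. Cardinality constrained scheduling in online models. arXiv:2201.05113, 2022.

\bibitem{EL} L.~Epstein and A.~Levin. Robust algorithms for preemptive scheduling. \emph{Algorithmica}, 69, 2014.

\bibitem{ELvS} L.~Epstein, A.~Levin, and R.~van Stee. Approximation schemes for packing splittable items with cardinality constraints. \emph{Algorithmica}, 62, 2012.

\bibitem{EvS} L.~Epstein and R.~van Stee. Improved results for a memory allocation problem. \emph{Theory of Computing Systems}, 48, 2011.

\bibitem{GGKW} A.~Gupta, G.~Guruganesh, A.~Kumar, and D.~Wajc. Fully-dynamic bin packing with limited repacking. arXiv:1711.02078, 2017.

\bibitem{JLM} K.~Jansen, A.~Lassota, and M.~Maack. Approximation algorithms for scheduling with class constraints. arXiv:1909.11970, 2019.

\bibitem{JL} G.~Jaykrishnan and A.~Levin. EPTAS for the dual of splittable bin packing with cardinality constraint. arXiv:2204.04685, 2022.

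\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem{SSS} P.~Sanders, N.~Sivadasan, and M.~Skutella. Online scheduling with bounded migration. \emph{Mathematics of Operations Research}, 34, 2009.

\bibitem{ST} H.~Shachnai and T.~Tamir. On two class-constrained versions of the multiple knapsack problem. \emph{Algorithmica}, 29, 2001.

\bibitem{SV} M.~Skutella and J.~Verschae. Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures. \emph{Mathematics of Operations Research}, 41, 2016.

\bibitem{Walker} A.~J. Walker. An efficient method for generating discrete random variables with general distributions. \emph{ACM Transactions on Mathematical Software}, 3, 1977.

\end{thebibliography}

\end{document}
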